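\documentclass[aps,prx,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\IO}{\mathrm{IO}}
\newcommand{\MIO}{\mathrm{MIO}}
\newcommand{\All}{\mathrm{all}}
\newcommand{\Qtw}{Q_{\leftrightarrow}}

\begin{document}
\title{Unbounded Loss of Two-Way Quantum Capacity with an Incoherent
Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An incoherent receiver can lose all but an arbitrarily small fraction of
the quantum capacity when classical communication is free in both
directions. For every $\varepsilon>0$, we construct a finite-dimensional
channel that transmits one qubit per use without error, after one
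classical message in each direction. If the receiver cannot create
coherence in a fixed output basis, its two-way capacity is below
$\varepsilon$. This is an exponential strong converse bound. It allows
an unrestricted sender, maximally incoherent instruments, adaptive
channel uses, and any finite number of rounds. The factor $1/2$ proved
by Shaya and Baghali Khanian for unassisted codes therefore has no
two-way counterpart. The same separation holds for distillable
entanglement, where the remaining rate is polynomially small in the
receiver's dimension.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The resource theory of coherence describes a party that cannot create
superpositions of a fixed basis~\cite{BCP,WY}. Shaya and Baghali Khanian
recently showed that this is a mild restriction on the receiver of a
quantum channel. An incoherent decoder keeps at least half of the
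quantum capacity, and no larger constant holds for all
channels~\cite[Theorem~4]{SK}. Their guarantee extends to free forward
classical communication, which does not raise the unrestricted
capacity~\cite{BDSW}. Two-way communication can raise it, and is the
usual assumption in entanglement distribution.

Interactive protocols with one incoherent party were introduced for
assisted coherence distillation~\cite{Assisted}, and their relation to
other classes of operations was studied in Refs.~\cite{Streltsov,YVH}.
Chitambar and Hsieh showed that incoherent parties can distill
entanglement from every distillable state. For pure states they lose no
rate, provided the Schmidt bases of the target are left free~\cite{CH}.
To our knowledge, it was not known whether a constant fraction of the
rate survives for mixed states or noisy channels. The examples that
approach the factor $1/2$ with an unrestricted sender in Ref.~\cite{SK}
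do not decide this. They apply a unitary recorded in a classical flag,
and the loss disappears once the receiver can report that flag.

We show that no constant fraction is guaranteed.
Theorem~\ref{thm:main} gives channels of two-way capacity one whose
capacity with an incoherent receiver tends to zero. The unrestricted
protocol needs a single round trip. The converse allows arbitrarily many
rounds and every instrument that creates no coherence. It also applies
to entanglement distillation (Corollary~\ref{cor:states}).

The loss comes from the order in which information becomes available.
The receiver must read a key from his system and send it back. The
sender needs this key to learn which observable the receiver should
measure next. An incoherent receiver can read the key, but in doing so
he destroys the system on which the second measurement acts. The main
work is to show that he gains little by processing many copies together,
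for example by reusing a small stock of coherence in every round.

The construction adapts the retrocorrectable channels of Bennett
\textit{et al.}~\cite{BDSS} and the hiding of a Bell-state phase in an
auxiliary system~\cite{HHHO}. The proof uses the metric uncertainty
relations of Fawzi, Hayden, and Sen~\cite{FHS} and the partition lemma
of G\"o\"os, Pitassi, and Watson~\cite{GPW}. Reweighting a protocol by
its success is familiar from direct product theorems~\cite{BRWY}.
Splitting a decoder according to the size of its matrix entries is
adapted from Ref.~\cite{SK}. We perform such a split separately for each
copy, at a time chosen during the protocol.

\section{Communication model}
\label{sec:model}

\subsection{Incoherent instruments}

All systems are finite dimensional, all instruments have finitely many
outcomes, and logarithms are base two. Each system of the receiver, Bob,
has a reference basis, and composite systems carry the product basis. An
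instrument is \emph{maximally incoherent} (MIO) if each of its
completely positive maps sends diagonal operators to diagonal operators.
It is \emph{incoherent} (IO) if these maps have Kraus operators with at
most one nonzero entry per column~\cite{BCP}. Every IO instrument is
MIO. The sender, Alice, is unrestricted.

\subsection{Codes and capacities}

In a \emph{protocol}, the parties take finitely many turns. In each turn
one party applies an instrument, chosen according to the earlier
messages, and announces the outcome. A \emph{round trip} is a message
from Bob followed by a reply from Alice.

An $n$-use \emph{two-way code} is a protocol during which Alice may use
a channel $\N$ up to $n$ times. She starts with half of a maximally
entangled state $\Phi_M$ of Schmidt rank $M$, whose other half is an
untouched reference. The entanglement fidelity $F_e$ is the overlap of
$\Phi_M$ with the final state of the reference and Bob's output. No
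entanglement is shared beforehand, and Bob is given no coherent
ancillas. The number of turns may depend arbitrarily on $n$.

The two-way capacity $\Qtw(\N)$ is the supremum of the asymptotic rates
$n^{-1}\log M$ attainable with $F_e\to1$. Following the notation of
Ref.~\cite{SK}, we write $\Qtw^{\All,\IO}$ and $\Qtw^{\All,\MIO}$ when
all of Bob's instruments belong to the indicated class.

\section{Two-way capacity with an incoherent receiver}
\label{sec:results}

\begin{theorem}[Unbounded loss]
\label{thm:main}
There is a constant $c>0$ with the following property. For every
sufficiently large power of two $u$, there is a channel $\N_u$, with a
reference basis on its output, such that
\begin{equation}
  \begin{gathered}
  \Qtw(\N_u)=1,\\
  \Qtw^{\All,\IO}(\N_u)\le\Qtw^{\All,\MIO}(\N_u)\le3u^{-c}.
  \end{gathered}
\end{equation}
With an unrestricted receiver, one use and one round trip transmit a
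qubit exactly. With an MIO receiver, every $n$-use two-way code
satisfies
\begin{equation}
  F_e\le M^{-1/2}(1+u^{-c})^n.
  \label{eq:fidelity}
\end{equation}
\end{theorem}

The input and output of $\N_u$ consist of $O(u\log u)$ qubits. We have
not optimized $c$.

\subsection{The channel}
\label{sec:channel}

Put $q=u^4$, $D=q^{96}$, and $L=D^2-1$, and write
$[n]=\{1,\ldots,n\}$. A \emph{key} is a pair
$m=(a,b)\in[u]\times[u^3]$. We also label the $q$ keys by
$\mathbb Z_q$. A \emph{challenge} is an index $j\in[L]$ for the
nonidentity Hermitian Pauli operators $P_j$ on $\mathbb C^D$.

Bob holds a system $S$ with reference basis $\ket{l,x}$, where
$l\in\mathbb Z_q$ and $x\in[D]$. Choose $q$ mutually unbiased bases
$\{\ket{v_{lx}}\}_x$ of $\mathbb C^D$~\cite{WF}, and define
\begin{equation}
  \begin{gathered}
  V_m\ket{l,x}=q^{-1/2}e^{2\pi iml/q}\ket{v_{lx}},\\
  \Pi_m=V_m^\dagger V_m,\qquad O_{mj}=V_m^\dagger P_jV_m.
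  \end{gathered}
\end{equation}
Since $V_mV_{m'}^\dagger=\delta_{mm'}I$, the $\Pi_m$ form a projective
measurement. The diagonal entries of $\Pi_m$ equal $1/q$, and its other
entries have modulus at most $1/(q\sqrt D)$. Bounding row sums gives
\begin{equation}
  \norm{\Pi_m\phi}^2\le\frac2q\norm{\phi}^2
  \label{eq:sparse}
\end{equation}
for every vector $\phi$ with at most $\sqrt D$ nonzero coordinates. The
same holds after transposing $\Pi_m$ or tensoring it with an identity.

Alice holds $u$ registers, each of dimension $Lu^3$. On one register,
choose projective measurements $\{E_{j|b}\}_{j\in[L]}$, one for each
$b\in[u^3]$, with projectors of equal rank, such that every state
$\omega$ satisfies
\begin{equation}
  \frac1{u^3}\sum_{b,j}\abs{\tr(\omega E_{j|b})-\frac1L}\le\frac1u.
  \label{eq:uncertainty}
\end{equation}
Such measurements exist for large $u$~\cite{FHS}; see
Appendix~\ref{app:preliminaries}. For $m=(a,b)$, let $E_{j|m}$ be
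$E_{j|b}$ acting on register $a$. The joint observable
\begin{equation}
  \Gamma=\sum_{m,j}E_{j|m}\otimes O_{mj}
\end{equation}
satisfies $\Gamma^2=I$ and $\tr\Gamma=0$.

Each party holds one further qubit. Let $\Phi^\pm$ be the states
$(\ket{00}\pm\ket{11})/\sqrt2$ of these qubits, and let $\pi$ be the
maximally mixed state of $S$ and Alice's registers. Define
\begin{equation}
  \rho_u=\tfrac12\Phi^+\otimes\pi(I+\Gamma)
        +\tfrac12\Phi^-\otimes\pi(I-\Gamma).
  \label{eq:state}
\end{equation}
Call Alice's and Bob's shares $A_0$ and $B_0$. The channel $\N_u$ has an
input of the same dimension as $A_0$. It prepares $\rho_u$, performs a
generalized Bell measurement on its input and $A_0$, and outputs $B_0$
together with the outcome $g$, stored in a reference basis state.

To use the channel, Alice sends half of a maximally entangled state. The
parties then share $\rho_u$, up to a unitary on her side determined by
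$g$. An unrestricted Bob measures $\{\Pi_m\}$ and returns $(g,m)$. Alice
undoes the unitary, measures $\{E_{j|m}\}_j$, and replies with $j$. Bob
measures $O_{mj}$. His outcome is the value of $\Gamma$, so he learns
which of $\Phi^\pm$ they share. If Alice includes two teleportation bits
in her reply, one qubit is transmitted exactly.

\subsection{Hiding a parity}
\label{sec:parity}

Write $\rho_u=\rho_0+\xi$, where
\begin{equation}
  \begin{aligned}
  \rho_0&=\tfrac12(\dyad{00}+\dyad{11})\otimes\pi,\\
  \xi&=\tfrac14(X\otimes X-Y\otimes Y)\otimes\pi\Gamma,
  \end{aligned}
  \label{eq:split}
\end{equation}
and $X,Y$ are Pauli matrices. The state $\rho_0$ is diagonal in a
product basis. The operator $\xi^{\otimes k}$ involves the parity of $k$
values of $\Gamma$. An MIO receiver has exponentially little access to
it.

\begin{proposition}[Parity bound]
\label{prop:parity}
There is a constant $c>0$ such that the following holds for all
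sufficiently large powers of two $u$ and all $k\ge1$. If $\Lambda$ is a
protocol with an MIO receiver acting on $k$ copies of $A_0B_0$, and
$F_A,F_B$ are unitaries on the parties' final systems, then
\begin{equation}
  \abs{\tr[(F_A\otimes F_B)\Lambda(\xi^{\otimes k})]}\le u^{-2ck}.
\end{equation}
\end{proposition}

Theorem~\ref{thm:main} follows by expanding
$(\rho_0+\xi)^{\otimes n}$ (Appendix~\ref{app:capacity}). The proof of
the proposition has two parts (Appendix~\ref{app:parity}).

First, we replace Alice by a classical referee. At a time of its choice,
the referee guesses the key of a copy and releases a random challenge.
We split Bob's state according to how well his memory then determines
the basis label of that copy. If few labels remain possible,
Eq.~\eqref{eq:sparse} makes the guess unlikely to be right. If many
remain possible, he can answer few challenges. Each alternative lowers a
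quantity that no later instrument can raise, so the losses multiply over
copies.

Second, we show that Alice acts almost like such a referee. The
transcript contains little information about her registers, so only a
few of the $u$ registers in a typical copy become known. As long as the
key is uncertain, it is unlikely to select one of these. Thus a
challenge is usually still close to uniform when its key first becomes
partly predictable.

\subsection{Entanglement distillation}
\label{sec:distillation}

The converse treats each channel use as a shared copy of $\rho_u$. It
therefore also bounds the rate at which protocols can distill
$\Phi_M$ from copies of this state.

\begin{corollary}[Distillable entanglement]
\label{cor:states}
There is a constant $c'>0$ such that, for infinitely many $d$, some
state with a $d$-dimensional system on Bob's side yields one ebit per
copy in one round trip, whereas protocols with an MIO receiver distill
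at most $d^{-c'}$ ebits per copy.
\end{corollary}

For states that yield one ebit per copy in one round trip, a polynomial
loss is the worst possible.

\begin{proposition}[Remaining rate]
\label{prop:lower}
Let $\rho$ be a bipartite state whose system on Bob's side has dimension
$d\ge2$. If unrestricted protocols with one round trip distill
entanglement from $\rho$ at rate $R$, then protocols with an IO receiver
attain the rate $R^3/(9d^4\log d)$.
\end{proposition}

The proof makes an argument of Ref.~\cite{CH} quantitative: some copies
are converted into coherence, which pays for Bob's operations on the
others (Appendix~\ref{app:capacity}).

\section{Discussion and open questions}
\label{sec:discussion}

Without feedback, the receiver acts once and keeps only the logical
system. The coherence he needs is then bounded by the size of the
message, which is consistent with a universal constant such as the
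factor $1/2$ of Ref.~\cite{SK}. With one round trip, he may have to
preserve a much larger system while waiting for the reply.
Theorem~\ref{thm:main} shows that further rounds cannot always
compensate for this.

Our unrestricted protocol uses free messages in both directions. Does a
constant fraction survive when only backward messages are free? Another
question is the dependence on the dimensions of the channel. Alice's $u$
registers make the rate in Theorem~\ref{thm:main} only
polylogarithmically small in the input dimension. It would also be
useful to replace the random measurements in
Eq.~\eqref{eq:uncertainty} by a small explicit example.

\clearpage
\onecolumngrid
\appendix

\section{Technical preliminaries}
\label{app:preliminaries}

\subsection{Two inequalities}

For a probability distribution $\Pb$ and a function $f\ge0$, Jensen's
inequality gives
\begin{equation}
  \Ex_{x\sim\Pb}\log\frac{f(x)}{\Pb(x)}\le\log\sum_xf(x),
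  \label{eq:gibbs}
\end{equation}
where the sum may be restricted to the support of $\Pb$.

We write $\norm{\cdot}_2$ for the Hilbert--Schmidt norm and take
inverses on the support. For $\tau\ge0$, an operator $C$ supported on
the support of $\tau$, and a channel $\mathcal T$,
\begin{equation}
  \norm*{\mathcal T(\tau)^{-1/4}\mathcal T(C)\mathcal T(\tau)^{-1/4}}_2
  \le\norm*{\tau^{-1/4}C\tau^{-1/4}}_2.
  \label{eq:monotone}
\end{equation}
This is monotonicity of one of Petz's metrics~\cite{Petz}. It holds for
non-Hermitian $C$ as well, since the squared norms of the Hermitian and
anti-Hermitian parts add.

\subsection{Measurements on Alice's registers}

For completeness, we recall why Eq.~\eqref{eq:uncertainty} can be
satisfied~\cite{FHS}. For a unit vector
$\phi=\sum_j\ket j\otimes\phi_j\in\mathbb C^L\otimes\mathbb C^{u^3}$,
let $f(\phi)=\sum_j\abs*{\norm{\phi_j}^2-1/L}$. This function is
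$2$-Lipschitz, and its Haar mean is at most $u^{-3/2}$. Take $u^3$
independent Haar unitaries $U_b$. By concentration on the sphere, for
fixed $\phi$ the average of $f(U_b\phi)$ exceeds $u^{-3/2}+1/(3u)$ with
probability $\exp[-\Omega(Lu^4)]$. A $1/(6u)$-net has size
$\exp[O(Lu^3\log u)]$. For large $u$, a union bound and convexity give
Eq.~\eqref{eq:uncertainty} with
$E_{j|b}=U_b^\dagger(\dyad j\otimes I)U_b$.

The operators $E_{j|b}/u^3$ form a single measurement with
$\kappa=u^3L$ outcomes $(b,j)$.

\begin{lemma}[Many registers]
\label{lem:registers}
Apply this measurement to each of $uk$ registers in an arbitrary joint
state, and let $P$ be the distribution of the outcome string $w$. With
$\alpha=1/\log L$,
\[
  \sum_wP(w)\bigl[\kappa^{uk}P(w)\bigr]^\alpha\le e^{2k}.
\]
\end{lemma}

\begin{proof}
For $0\le v\le L$, we have $v^{1+\alpha}\le1+4\max\{v-1,0\}$. Apply this
with $v=L\tr(\omega E_{j|b})$. By Eq.~\eqref{eq:uncertainty}, the
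corresponding sum for one register is at most $1+2/u$, for every state
$\omega$. Now measure the registers in order, as in
Refs.~\cite{DFRSS,SK}. The one-register bound applies to each
conditional state. Summing over the outcomes from last to first gives
$(1+2/u)^{uk}\le e^{2k}$.
\end{proof}

\subsection{Restoring flatness}

Call a random string $y$ \emph{$\theta$-flat} if every value of every
substring $y_J$ has probability at most $\theta^{\abs J}$. We use the
partition of Ref.~\cite{GPW}, with a bound on its entropy.

\begin{lemma}[Partition]
\label{lem:partition}
Let $y$ be a random string over a finite alphabet, and let
$0<\theta<1$. Its support can be partitioned into cells, each with a set
$I$ of coordinates, such that $y_I$ is constant on the cell and the
other coordinates are $\theta$-flat given the cell. The entropy of the
cell is at most $\Ex\abs I\log(e/\theta)$.
\end{lemma}

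\begin{proof}
Condition on the strings not yet assigned to a cell. Choose a maximal
set $I$, possibly empty, for which some value of $y_I$ has conditional
probability at least $\theta^{\abs I}$. The unassigned strings with this
value form the next cell. Maximality gives flatness. Repeat until no
strings remain.

If cell $s$ has probability $p_s$ and the unassigned mass before its
removal is $r_s$, then $p_s\ge\theta^{\abs{I_s}}r_s$. The entropy is
thus at most $\Ex\abs I\log(1/\theta)+\sum_sp_s\log(1/r_s)$. Only the
last cell can have $I=\emptyset$. Writing $p_*=\Pr(I=\emptyset)$, we
obtain
\[
  \sum_sp_s\log\frac1{r_s}
  \le\int_{p_*}^1\log\frac1v\,dv+p_*\log\frac1{p_*}
  =(1-p_*)\log e\le\Ex\abs I\log e.\qedhere
\]
\end{proof}

\section{Proof of the parity bound}
\label{app:parity}

\subsection{Reduction to a positive sum}

Fix a protocol on $k$ copies. Add a last turn in which Bob measures in
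an eigenbasis of $F_B$, announces the result, and discards his system.
This instrument is MIO because its output is one dimensional. By adding
empty messages, we may assume that the turns alternate, starting with
Alice, and that their number is fixed.

For a partial or complete transcript $t$, let $\mathcal A_t$ and
$\mathcal B_t$ be the compositions of Alice's and Bob's completely
positive maps, each divided by its input dimension. From now on
$m=(m_i)$, with $m_i=(a_i,b_i)$, and $j=(j_i)$ are strings of length
$k$. The symbols $E_{j|m}$, $\Pi_m$, and $O_{mj}$ denote the
corresponding tensor products. We omit identities on the qubits.

By Eq.~\eqref{eq:split}, $\xi^{\otimes k}$ is a signed sum of $2^k$
operators $\sigma\otimes\sigma\otimes\Gamma^{\otimes k}$, divided by the
total dimension, where $\sigma=\bigotimes_i\sigma_i$ and
$\sigma_i\in\{X,Y\}$. Fix $\sigma$ and put
\[
  \mu_t(m)=\tr\mathcal B_t(\Pi_m),\qquad
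  \beta_t(m,j)=\abs{\tr\mathcal B_t(\sigma\otimes O_{mj})}\le\mu_t(m).
\]
Positivity gives
$\norm*{\mathcal A_t(\sigma\otimes E_{j|m})}_1\le\tr\mathcal A_t(E_{j|m})$.
The contribution of $\sigma$ to the trace in
Proposition~\ref{prop:parity} therefore has modulus at most
\begin{equation}
  Z=\sum_{t,m,j}\tr\mathcal A_t(E_{j|m})\,\beta_t(m,j)\le1,
  \label{eq:Z}
\end{equation}
where $t$ runs over complete transcripts. It suffices to prove
$Z\le u^{-c_0k}$ for a constant $c_0>0$. The factor $2^k$ is then
absorbed by taking $c=c_0/4$ and $u$ large.

\subsection{The receiver against a referee}

A \emph{referee} and Bob produce a finite sequence of symbols, called a
record. Some symbols are Bob's messages. The referee draws each other
symbol from a distribution depending on the preceding record. These
symbols include Alice's messages. At times of its choice, the referee
\emph{releases} a set $I$ of copies: the record so far determines $I$
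and a value $m_I$, and the next symbol is $j_I$. Each copy is released
exactly once, possibly after Bob's last message.

For a complete record $r$, let $\nu(r)$ be the product of the referee's
conditional probabilities. Let $\varrho(r)$ be the product, over all
releases, of $L^{\abs I}$ times the conditional probability of $j_I$.
Thus replacing $\nu$ by $\nu/\varrho$ makes the challenges uniform.

\begin{lemma}[Receiver bound]
\label{lem:receiver}
If Bob's instruments are MIO, then every referee satisfies
\begin{equation}
  \sum_{r:\,\nu(r)>0}\nu(r)\,\varrho(r)^{-1/48}\,\beta_t(m,j)
  \le12^kq^{-15k/16},
\end{equation}
where $t,m,j$ are determined by $r$.
\end{lemma}

\begin{proof}
\emph{Splitting the state.} Purify Bob's $i$th maximally mixed input by
a system $R_i$ of dimension $2qD$, with basis $\ket{y_i}$ matching his
reference basis. Dilate his maps, and let $\psi$ be the unnormalized
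joint vector for the current transcript. Write $K$ for his memory, with
reference basis $\ket z$, and $U$ for the set of unreleased copies.
Define
\[
  \tau=\sum_{y_U}\dyad{y_U}_{R_U}\otimes
       \mathcal B_t\bigl(\dyad{y_U}\otimes I\bigr).
\]
This operator on $R_UK$ is diagonal because Bob is MIO. Denote its
entries by $\tau(y_U,z)$. At Bob's turn, $\tau$ is transformed by his
instrument on $K$. At the release of copy $i$, it becomes
$\tau'=\tr_{R_i}\tau$. Copies released together are treated one at a
time, in increasing order.

At the release of $i$, consider the diagonal operator
$\eta=\tau(I\otimes\tau')^{-1}\le I$, and let $\Theta_i$ project onto
its entries larger than $D^{-1/2}$. For each $(y_{U\setminus i},z)$,
this projector keeps at most $\sqrt D$ values of $y_i$. For
$T\subseteq[k]$, define $\psi_T$ by inserting into the evolution, at the
release of $i$, the projector $\Theta_i$ if $i\notin T$ and
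$I-\Theta_i$ if $i\in T$. For a complete record, $\psi=\sum_T\psi_T$.

Nothing acts on $R_i$ after its release. Also, the reduced state of
$\psi_T$ on $R_UK$ is always bounded by a multiple of $\tau$. Indeed,
this holds initially and is preserved by Bob's maps, by diagonal
projectors, and by partial traces.

\emph{The weight of the guessed keys.} Let $W_T$ be the squared norm of
$\psi_T$ after applying $\Pi_{m_i}^{\mathsf T}$ to each released $R_i$.
Initially $W_T=1$. At Bob's turn, the new values of $W_T$ sum to the old
one. Releasing a copy in $T$ does not increase $W_T$. Releasing a copy
outside $T$ multiplies it by at most $2/q$, by Eq.~\eqref{eq:sparse}.
Summing over the symbols of the record from last to first gives
\begin{equation}
  \sum_r\nu W_T\le(2/q)^{k-\abs T},\qquad
  \sum_r\nu\tr\tau\le1.
  \label{eq:W}
\end{equation}

\emph{The response to the challenges.} Put
$\Omega_i=(\sigma_i\otimes O_{m_ij_i})^{\mathsf T}$. For $T,T'\subseteq[k]$,
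apply $\Omega_i$ to each released $R_i$ in $\dyad{\psi_T}{\psi_{T'}}$,
from the left, and trace out everything except $R_UK$. Call the result
$C$, and set
\[
  \widehat C=\tau^{-1/4}C\tau^{-1/4},\qquad
  G_{TT'}=\norm*{\widehat C}_2^2.
\]
Initially $\psi$ is maximally entangled, so $G_{TT'}=(2qD)^k$. At Bob's
turn, the new values of $G_{TT'}$ sum to at most the old one. This is
Eq.~\eqref{eq:monotone} for the channel that applies his instrument and
records its outcome.

At the release of $i$, let $\Theta$ and $\Theta'$ be the projectors
inserted for $T$ and $T'$. The new value of $\widehat C$ is
\[
  \tr_{R_i}\bigl[\Omega_i\,\eta^{1/4}\Theta\,\widehat C\,
                 \Theta'\eta^{1/4}\bigr].
\]
For fixed $m_i$, the $L$ possible operators $\Omega_i$ are orthogonal
and have squared Hilbert--Schmidt norm $2D$. Moreover,
$\eta^{1/4}(I-\Theta_i)\le D^{-1/8}I$. By Bessel's inequality, averaging
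over a uniform $j_i$ multiplies $G_{TT'}$ by at most $2D/L$, with a
further factor $D^{-1/4}$ for each of $T,T'$ that contains $i$. Since
$4qD^2/L\le5q$ and $D=q^{96}$,
\begin{equation}
  \sum_r\frac\nu\varrho\,G_{TT'}\le(5q)^kq^{-48s},
  \qquad s=\frac{\abs T+\abs{T'}}2.
  \label{eq:G}
\end{equation}

\emph{Combining the estimates.} For a complete record, $R_UK$ is one
dimensional, so $C=C_{TT'}$ and $\tau$ are numbers. We have
\[
  \beta_t(m,j)\le\sum_{T,T'}\abs{C_{TT'}},\qquad
  \abs{C_{TT'}}^2\le W_TW_{T'},\qquad
  \abs{C_{TT'}}^2=G_{TT'}\,\tau.
\]
The middle inequality uses $O_{mj}=\Pi_mO_{mj}\Pi_m$. Consequently,
\[
  \nu\varrho^{-1/48}\abs{C_{TT'}}
  \le(\nu W_T)^{23/48}(\nu W_{T'})^{23/48}
     (\nu G_{TT'}/\varrho)^{1/48}(\nu\tau)^{1/48}.
\]
By H\"older's inequality and Eqs.~\eqref{eq:W} and~\eqref{eq:G}, the sum
over $r$ is at most
\[
  (2/q)^{23(k-s)/24}(5q)^{k/48}q^{-s}\le3^kq^{-15k/16}.
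\]
There are $4^k$ pairs $T,T'$, which proves the lemma.
\end{proof}

\subsection{Constructing the referee}

Put $\ell=\log u$ and $\zeta=\log(1/Z)$. We may assume
$\zeta\le k\log q$, since otherwise $Z$ is already small enough. All
constants in $O(\cdot)$ below are absolute. In particular, they do not
depend on the number of turns. Note that $\log L=O(\ell)$.

Let $w=(w_{ia})$, for $i\in[k]$ and $a\in[u]$, be a table of outcomes of
the measurement in Lemma~\ref{lem:registers}. Let $p_t(w)$ be the trace
of $\mathcal A_t$ applied to the effect for $w$. The effects on each
register sum to the identity, so
\[
  \tr\mathcal A_t(E_{j|m})
  =u^{3k}\sum_{w:\ w_{ia_i}=(b_i,j_i)\ \forall i}p_t(w).
\]
Say that $w$ \emph{matches} $m$ if the first component of $w_{ia_i}$ is
$b_i$ for every $i$. In that case, let $j_i$ be its second component. By
Eq.~\eqref{eq:Z},
\begin{equation}
  \Pb(t,w,m)=\frac{u^{3k}}Z\,p_t(w)\,\beta_t(m,j)\,
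             \mathbf 1[w\text{ matches }m]
  \label{eq:tilted}
\end{equation}
is a probability distribution. All entropies, expectations, and
conditional distributions below refer to $\Pb$.

We reveal $(t,w,m)$ in alternating phases. Add an empty message of Bob
at the beginning and an empty message of Alice at the end. A \emph{Bob
phase} appends two symbols to the record:
\begin{enumerate}
\item[(B1)] His next message.
\item[(B2)] The cell from Lemma~\ref{lem:partition} for the keys of the
unreleased copies, with $\theta=u^{-7/2}$. The copies in the associated
set $I$ are released.
\end{enumerate}
An \emph{Alice phase} appends three symbols:
\begin{enumerate}
\item[(A1)] The challenges $j_I$ of the copies just released. This
reveals $w_{ia_i}$ for $i\in I$.
\item[(A2)] Her next message.
\item[(A3)] The cell from Lemma~\ref{lem:partition} for the unrevealed
entries of $w$, with $\theta=8/\kappa$. The entries fixed by this cell
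are revealed, and we call them \emph{exposed}.
\end{enumerate}
Each partition is taken for the conditional distribution given the
record so far. The final two phases are exceptions. In the last Bob
phase, (B2) reveals all remaining keys and releases their copies. In the
last Alice phase, (A3) reveals the rest of $w$; these entries do not
count as exposed. The complete record determines $(t,w,m)$ and is
determined by it.

Let $\nu_B$, $\nu_V$, and $\nu_A$ be the products of the conditional
probabilities of the symbols (B1), (B2), and (A1)--(A3), respectively.
Then $\Pb=\nu_A\nu_B\nu_V$, and Eq.~\eqref{eq:tilted} gives
\begin{equation}
  -\zeta=3k\ell+\Ex\log\frac{p_t(w)}{\nu_A}
               +\Ex\log\frac{\beta_t(m,j)}{\nu_B\nu_V}.
  \label{eq:identity}
\end{equation}
The product $\nu=\nu_A\nu_V$ describes a referee, defined arbitrarily
outside the support of $\Pb$. Lemma~\ref{lem:receiver} and
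Eq.~\eqref{eq:gibbs} imply
\begin{equation}
  \Ex\log\frac{\beta_t(m,j)}{\nu_B}
  \le-\frac{15}4k\ell+\frac J{48}+k\log12,
  \qquad J=\Ex\log\varrho.
  \label{eq:receiver}
\end{equation}
Here $J$ is $k\log L$ minus the sum of the conditional entropies of the
symbols (A1). It measures how far the challenges are from uniform when
they are released.

We need three further counts. Let $N$ be the expected number of exposed
entries. Call copy $i$ \emph{early} if $w_{ia_i}$ is exposed before $i$
is released, and let $h$ be the expected number of early copies. Let
$k'$ be the expected number of copies released in the last Bob phase.
Lemma~\ref{lem:partition} gives, for large $u$,
\begin{equation}
  \Ex\log\frac1{\nu_V}
  \le(k-k')\Bigl(\frac72\ell+\log e\Bigr)+4k'\ell\le4k\ell.
  \label{eq:guess}
\end{equation}
The gap between $15/4$ in Eq.~\eqref{eq:receiver} and $7/2$ in
Eq.~\eqref{eq:guess} will give the result, once $h$, $J$, and $k'$ are
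controlled.

\subsection{Information revealed in the phases}

\begin{lemma}[Few exposed entries]
\label{lem:exposed}
We have $N=O(k\ell^2)$.
\end{lemma}

\begin{proof}
By trace preservation, $p_t(w)\mu_t(m)$ is a probability distribution on
$(t,w,m)$. Equation~\eqref{eq:tilted} and $\zeta\le k\log q$ show that
$\Pb$ is at most $q^{2k}$ times this distribution. Its conditional
distribution $P_t(w)\propto p_t(w)$ arises by measuring a state of the
registers, namely the normalized marginal of
$\mathcal A_t^\dagger(I)$. Lemma~\ref{lem:registers} and Jensen's
inequality give
\[
  \Ex\log\bigl[\kappa^{uk}P_t(w)\bigr]
  \le\alpha^{-1}\log(q^{2k}e^{2k})=O(k\ell^2).
\]
The chain rule for relative entropy gives
$\Ex\log[\Pb(w|t)/P_t(w)]\le2k\log q$. Hence
$H(w|t)\ge uk\log\kappa-O(k\ell^2)$.

For an upper bound, expand $H(t,w,m)$ along the record. The messages
contribute at most $H(t)$, so the other symbols contribute at least
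$H(w|t)$. The symbols (B2) contribute at most $4k\ell$. By
Lemma~\ref{lem:partition}, the cells (A3) contribute at most
$N\log(e\kappa/8)\le N(\log\kappa-1)$. Each entry revealed in another
way contributes at most $\log\kappa$. Thus
$H(w|t)\le uk\log\kappa-N+4k\ell$.
\end{proof}

For each Alice phase, take the expected relative entropy of the
conditional distribution of $m$ after the phase with respect to that
before it. Let $I_A$ be the sum over these phases. Define $I_B$ in the
same way, using $w$ and the Bob phases, with one modification: in the
first phase, use the uniform distribution as the earlier distribution of
$w$.

\begin{lemma}[Information about the other party]
\label{lem:cross}
These quantities satisfy
\begin{gather}
  \Ex\log\frac{p_t(w)}{\nu_A}\le-I_B,\qquad
  \Ex\log\frac{\mu_t(m)}{\nu_B\nu_V}\le-I_A,
  \label{eq:cross}\\
  I_A\ge\frac{13}4h\ell-O(k),\qquad
  I_B\ge3(k-h)\ell+(J-h\log L)-3k.
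  \label{eq:cross-lower}
\end{gather}
Moreover, $J\ge h\log L$.
\end{lemma}

\begin{proof}
By trace preservation, $p_t(w)$ is $\kappa^{-uk}$ times a product of
conditional distributions for Alice's messages, given $w$ and the
earlier messages. By Eq.~\eqref{eq:gibbs}, replacing each factor by the
conditional probability under $\Pb$, given $w$ and the record before the
phase, can only increase $\Ex\log p_t(w)$. Given $w$ and that record,
the message determines all symbols of the phase. Bayes' rule therefore
yields
\[
  \Ex\log\frac{p_t(w)}{\nu_A}
  \le\Ex\log\Biggl[\kappa^{-uk}\prod_{\text{Alice phases}}
       \frac{\Pb(w\mid\text{record after})}
            {\Pb(w\mid\text{record before})}\Biggr]=-I_B.
\]
For the equality, note that the ratios over all phases telescope from
$\kappa^{-uk}$ to one. The same argument for Bob and $m$, together with
$\log q^{-k}\le\Ex\log\Pb(m)$, proves the other inequality in
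Eq.~\eqref{eq:cross}.

At the start of an Alice phase, the unreleased keys are
$u^{-7/2}$-flat. Fix the symbols of the phase, and suppose that it
exposes $n'$ entries. An exposed entry $w_{ia}=(b,j')$ singles out the
key $(a,b)$ for copy $i$. Let $\mathcal H_i$ be the set of these keys,
and let $h'(m)$ count the unreleased copies with $m_i\in\mathcal H_i$.
Since $w$ matches $m$, this is the number of copies that become early in
the phase. For the fixed sets $\mathcal H_i$ and $\lambda=u^{13/4}$, the
mean of $(1+\lambda)^{h'(m)}$ under the distribution \emph{before} the
phase is at most
\[
  \sum_{I}\lambda^{\abs I}\prod_{i\in I}u^{-7/2}\abs{\mathcal H_i}
  \le\exp\bigl(u^{-1/4}n'\bigr),
\]
where $I$ runs over sets of unreleased copies. By Eq.~\eqref{eq:gibbs},
the relative entropy for these symbols is at least $\log\lambda$ times
the mean of $h'$ \emph{after} the phase, minus $u^{-1/4}n'\log e$.
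Averaging and summing gives $I_A\ge\frac{13}4h\ell-u^{-1/4}N\log e$. The
last term is $O(k)$ by Lemma~\ref{lem:exposed}.

At the start of a Bob phase, the unrevealed entries of $w$ are
$(8/\kappa)$-flat. This includes the uniform distribution used for the
first phase. Fix the symbols of the phase, and let $F$ be the set of
copies that it releases and that are not early. After the phase, the
entries $w_{ia_i}$, $i\in F$, are determined by $j_F$. Restricting to
these entries shows that the relative entropy is at least
$\abs F\log(\kappa/8)-H(j_F\mid\text{record})$. The challenges of early
copies are already known. The entropy terms therefore sum, on average,
to $k\log L-J$, while the sizes $\abs F$ sum on average to $k-h$. This
gives the bound on $I_B$, since $\log\kappa=3\ell+\log L$. It also gives
$k\log L-J\le(k-h)\log L$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
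Substituting Eqs.~\eqref{eq:cross} and~\eqref{eq:cross-lower} into
Eq.~\eqref{eq:identity} gives
\begin{equation}
  \frac14h\ell+(J-h\log L)+\Ex\log\frac{\mu_t(m)}{\beta_t(m,j)}
  \le\zeta+O(k).
  \label{eq:three}
\end{equation}
All three terms on the left are nonnegative. Since $\log L=O(\ell)$,
both $h\ell$ and $J$ are $O(\zeta+k)$.

To bound $k'$, fix the record at the end of the last Bob phase, and let
$I$ be the set released there. This record determines $t$, $m$, and the
challenges outside $I$. As a function of $j_I$, we can write
$\beta_t(m,j)=\abs*{\tr(\Xi\bigotimes_{i\in I}P_{j_i})}$ for an operator
$\Xi$ on $(\mathbb C^D)^{\otimes I}$ with $\norm{\Xi}_1\le\mu_t(m)$.
Orthogonality of the Pauli operators gives
$\sum_{j_I}\beta_t(m,j)^2\le D^{\abs I}\mu_t(m)^2$. The average
conditional entropy of $j_I$ is at least $k'\log L-J$, because every
release contributes nonnegatively to $J$. By Eq.~\eqref{eq:gibbs},
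\[
  k'\log\frac LD\le J+2\,\Ex\log\frac{\mu_t(m)}{\beta_t(m,j)}.
\]
With Eq.~\eqref{eq:three}, this shows that $k'\ell=O(\zeta+k)$.

We now return to Eq.~\eqref{eq:identity} and bound its last term by
Eqs.~\eqref{eq:receiver} and~\eqref{eq:guess}. This is the only step
that uses the restriction on Bob. We obtain
\[
  -\zeta\le3h\ell+\frac72k\ell+\frac12k'\ell
           -\frac{15}4k\ell+\frac J{48}+O(k)
  =-\frac14k\ell+O(\zeta+k).
\]
Hence $k\ell\le C_0(\zeta+k)$ for an absolute constant $C_0$. For
$\ell\ge2C_0$, it follows that $\zeta\ge k\ell/(2C_0)$, which is the
required bound on $Z$.
\end{proof}

\section{Proofs of the capacity and distillation bounds}
\label{app:capacity}

\begin{proof}[Proof of Theorem~\ref{thm:main} and
Corollary~\ref{cor:states}]
Given a shared copy of $\rho_u$, Alice can simulate a use of $\N_u$ by
performing the Bell measurement herself and announcing its outcome.
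Every $n$-use code is therefore a protocol $\Lambda$ on
$\rho_u^{\otimes n}$, with the same restriction on Bob. We count the
reference as one of Alice's systems. Let
$f(\cdot)=\tr[\Phi_M\Lambda(\cdot)]$, so that
$F_e=f(\rho_u^{\otimes n})$.

Protocols preserve separability, so $f(\rho_0^{\otimes n})\le1/M$. The
operator $\xi$ is the product of $\rho_0$ and the Hermitian unitary
$X\otimes X\otimes\Gamma$, which commutes with $\rho_0$. In particular,
$\rho_u\le2\rho_0$, and every code has $F_e\le2^n/M$. Together with the
protocol in Sec.~\ref{sec:channel}, this proves $\Qtw(\N_u)=1$.

For $T\subseteq[n]$, let $\xi_T$ have the factor $\xi$ on the copies in
$T$ and $\rho_0$ elsewhere. Then $\pm\xi_T\le\rho_0^{\otimes n}$, so
$\abs{f(\xi_T)}\le1/M$. Suppose now that Bob is MIO. The copies of
$\rho_0$ are mixtures of product basis states, which the parties can
prepare within an allowed protocol. Also,
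$\Phi_M=M^{-2}\sum_gU_g\otimes\overline{U_g}$ for the $M^2$ Weyl
unitaries $U_g$. Proposition~\ref{prop:parity} thus gives
$\abs{f(\xi_T)}\le u^{-2c\abs T}$. Taking the geometric mean of the two
bounds,
\[
  F_e=\sum_Tf(\xi_T)\le M^{-1/2}\sum_Tu^{-c\abs T}
     =M^{-1/2}(1+u^{-c})^n.
\]
The fidelity decays exponentially at every rate above
$2\log(1+u^{-c})\le3u^{-c}$.

The argument applies to every distillation protocol for $\rho_u$. Bob's
dimension is $d=2qD=2u^{388}$, which proves the corollary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Assume $R>0$, and write $\rho=\sum_{y,y'}\rho_{yy'}\otimes\dyad{y}{y'}$
in Bob's reference basis. The logarithmic negativity bounds distillable
entanglement~\cite{VW}, so
$R\le\log(1+\sum_{y\ne y'}\norm*{\rho_{yy'}}_1)$. Some off-diagonal
block therefore has trace norm at least $R\ln2/d^2$. Its Hermitian or
anti-Hermitian part has at least half this norm.

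Alice measures in an eigenbasis of that part and announces the outcome
$x$, leaving Bob with a state $\rho_x$. With $\Delta$ denoting complete
dephasing,
\[
  \Ex_x\norm{\rho_x-\Delta(\rho_x)}_1
  \ge2\,\Ex_x\abs{\bra y\rho_x\ket{y'}}\ge\frac{R\ln2}{d^2}.
\]
By IO, Bob can distill maximally coherent qubits at the rate
$C=\Ex_x[S(\Delta(\rho_x))-S(\rho_x)]$, where $S$ is the von Neumann
entropy~\cite{WY}. Pinsker's inequality gives
$R^2/(3d^4)\le C\le\log d$.

Consider an unrestricted protocol with one round trip on $n$ copies, at
a rate below $R$. Bob acts twice. Refine his first instrument to single
Kraus operators and let him keep their index as a classical record. His
quantum memory can then be taken to have dimension at most $d^n$, and
his final output also has dimension at most $d^n$. An instrument with an
output of this size can be implemented by IO using a maximally coherent
state of dimension $d^n$; the construction of Ref.~\cite{BGMW} applies
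separately to each Kraus operator~\cite[Appendix~A]{SK}. The coherence
for both turns is obtained from $2n\log d/C+o(n)$ further copies. The
resulting rate is
\[
  \frac{RC}{C+2\log d}\ge\frac{RC}{3\log d}\ge\frac{R^3}{9d^4\log d}.
  \qedhere
\]
\end{proof}

\end{document}
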